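# Faithful Rewriting in Epistemic Logic over Similarity Graphs

Claude

*Autonomous unpublished manuscript*

### Linear, Quadratic and Exponential Costs

**Abstract.** Liang and Wáng introduced sixteen epistemic logics over weighted graphs and similarity graphs, and determined their complexity by rewriting one logic into another. We study how short such rewritings can be. A rewriting is *faithful* if it preserves satisfiability under every restriction on the valuations that states may carry. It may use new variables and change the shape of models, and it need not be computable.

For a fixed finite set of agents, we find the optimal length of a faithful rewriting of formulas of length $n$, for all 256 ordered pairs of these logics. Removing common knowledge costs $2^{\Theta(n)}$. Removing symmetry in the absence of common knowledge costs $\Theta(n^2)$. Every other pair costs $\Theta(n)$. These bounds use no complexity assumption. In particular, the cubic rule of Liang and Wáng for removing symmetry can be improved to a quadratic one, and no faithful rule does better.

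Without faithfulness we obtain a conditional bound. A rewriting that removes symmetry, introduces no common knowledge, and has length and work space $o(n^2)$ would improve Savitch's theorem for nondeterministic linear space.

## 1 Introduction

In the semantics of Liang and Wáng [1], states are data objects, and the edge between two states lists the abilities that fail to tell them apart. There are eight languages, with or without common, distributed and mutual knowledge. Each is interpreted either over all models or over *similarity models*, whose edges are symmetric. Satisfiability is PSPACE-complete for the eight logics without common knowledge and EXPTIME-complete for the others (see also [2]). At this level of precision, symmetry makes no difference.

The proofs in [1] rest on rules that rewrite the formulas of one logic into those of another. The rule that removes symmetry in the absence of common knowledge produces formulas of cubic length. We ask how far this can be improved, and we ask the same question for every pair of the sixteen logics.

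Some restriction on rewritings is needed, since every formula is equisatisfiable with $\top$ or with $\bot$. We consider a semantic restriction and a computational one. The semantic restriction, *faithfulness*, asks that the two formulas remain equisatisfiable when states must take their valuations from a prescribed data set. Any rewriting justified by copying or deleting states, changing edges and interpreting new variables has this property. We show that the rule of [1] for removing symmetry has it too. Under faithful rewriting the logics fall into the three tiers of Table 1.

| From | To tier 0 | To tier 1 | To tier 2 |
|---|---|---|---|
| Tier 0: EL, ELD, ELM, ELDM | $\Theta(n)$ | $\Theta(n)$ | $\Theta(n)$ |
| Tier 1: EL$^s$, ELD$^s$, ELM$^s$, ELDM$^s$ | $\Theta(n^2)$ | $\Theta(n)$ | $\Theta(n)$ |
| Tier 2: the eight logics with common knowledge | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | $\Theta(n)$ |

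*Table 1: Optimal length of a faithful rewriting of formulas of length $n$, for a fixed finite set of agents.*

The computational restriction bounds the work space of the rewriting. Here we show that satisfiability in tier 0 is decidable in deterministic linear space, whereas tier 1 is hard for nondeterministic linear space under reductions of linear length.

Removing a frame condition by adding instances of its axiom was studied systematically by Kracht [3], who also used it to bound space [4]. Hemaspaandra [5] proved that satisfiability in K needs only linear space, and our bound for tier 0 is a simple extension of that result. PSPACE-hardness of K is due to Ladner [6], and that of KB holds even with one variable [7]. These hardness results concern polynomial reductions, so they do not distinguish K from KB. Lower bounds on modal succinctness, such as [8], concern logically equivalent formulas, which is a much stronger requirement than faithfulness. We know of no earlier superlinear lower bound for satisfiability-preserving rewritings of KB into K.

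Our lower bounds use the theorems of Karchmer and Wigderson [9], Grigni and Sipser [10], and Raz and McKenzie [11] on monotone circuit depth. The idea of bounding the size of rewritings through monotone circuits comes from work on ontology-mediated queries [12, 13]. Our hard formulas for symmetry express Savitch's recursion [14]. The upper bounds combine standard devices: names for subformulas, elimination of types [15], and a focus on one eventuality at a time [16].

Section 2 introduces the logics and faithful rewritings. Sections 3 and 4 prove the upper and lower bounds of Table 1. Section 5 treats space complexity and rewritings that need not be faithful.

## 2 Syntax and Semantics

### 2.1 Syntax

We fix a countably infinite set $\mathsf{Prop}$ of variables and a finite nonempty set $\mathsf{Ag}$ of agents. Constants in upper bounds may depend on $\mathsf{Ag}$.

**Definition 1 (formal languages).** The language $\mathcal{ELCDM}$ is given by
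$$\varphi ::= p\mid\neg\varphi\mid(\varphi\to\varphi)\mid K_a\varphi\mid C_G\varphi\mid D_G\varphi\mid M_G\varphi ,$$
where $p\in\mathsf{Prop}$, $a\in\mathsf{Ag}$ and $\emptyset\ne G\subseteq\mathsf{Ag}$. Omitting some of $C$, $D$ and $M$ gives the other seven languages. We call $K_a$, $D_G$ and $M_G$ the *local operators*.

As in [1], the length $|\varphi|$ is the number of symbols, with a variable counting as one. We write $\mathrm{var}(\varphi)$ for the set of variables of $\varphi$ and $\mathrm{md}(\varphi)$ for its modal depth. Other connectives are abbreviations. We never nest $\leftrightarrow$, so abbreviations affect length only by a constant factor. We fix an agent $a$ and write $\Box$ for $K_a$ and $\Diamond$ for $\neg K_a\neg$.

A tuple of $k$ variables codes a string in $\{0,1\}^k$, or a number below $2^k$. The relations $\bar u=\bar v$ and $\bar u<\bar v$ have propositional formulas of length $O(k)$. For the second, start from $\lambda_0=\bot$ and put $\lambda_j=(\neg u_j\wedge v_j)\vee((u_j\to v_j)\wedge\lambda_{j-1})$. For a propositional formula $\alpha$ of constant length, let
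$$\mathrm{copy}(\alpha;\bar u,\bar v)=\bigwedge_{j=1}^k\big((u_j\to\Box(\alpha\to v_j))\wedge(\neg u_j\to\Box(\alpha\to\neg v_j))\big).$$
This has length $O(k)$. It says that in every successor satisfying $\alpha$, the tuple $\bar v$ has the present value of $\bar u$.

### 2.2 Semantic models

**Definition 2 (models [1]).** A *model* $(W,A,E,C,\nu)$ consists of a nonempty set $W$ of states, a set $A$ of abilities, and functions $E:W^2\to\wp(A)$, $C:\mathsf{Ag}\to\wp(A)$ and $\nu:W\to\wp(\mathsf{Prop})$. It is a *similarity model* if $E$ is symmetric and $E(s,t)=A$ implies $s=t$. Put
$$C(K_b)=C(b),\qquad C(D_G)=\bigcup_{b\in G}C(b),\qquad C(M_G)=\bigcap_{b\in G}C(b).$$
A local operator $O$ is interpreted as the box of the relation $R_O=\{(s,t)\mid C(O)\subseteq E(s,t)\}$. The operator $C_G$ is the box of the transitive closure of $\bigcup_{b\in G}R_{K_b}$.

Each language gives one logic over all models, such as ELDM, and one over similarity models, such as ELDM$^s$. Satisfiability in a similarity model is called *s-satisfiability*. The *tier* of a logic is as listed in Table 1.

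Every relation $R$ on $W$ arises as $R_\Box$. Take $A=\{0,1\}$, give each agent the set $\{0\}$, and let $E(s,t)$ be $\{0\}$ on $R$ and empty elsewhere. If $R$ is symmetric, this is a similarity model. For formulas whose only modalities are $\Box$ and $C_{\{a\}}$, we may therefore work with relational models $(W,R,\nu)$, the symmetric ones standing for similarity models.

Write $O\le O'$ if $C(O)\subseteq C(O')$ in every model. In that case $R_{O'}\subseteq R_O$. The next definition uses the canonical abilities of [1].

**Definition 3 (tree models).** Let $A^*=\wp(\mathsf{Ag})$ and $C^*(b)=\{H\subseteq\mathsf{Ag}\mid b\in H\}$. Consider a rooted tree with a valuation at each node and a local operator on each edge. Its *directed tree model* uses $A^*$ and $C^*$. It has $E(s,t)=C^*(O)$ when $t$ is a child of $s$ along an edge labelled $O$, and $E(s,t)=\emptyset$ otherwise. Its *symmetric tree model* gives the same weight to both directions of each edge.

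**Lemma 4.** In a directed tree model, $sR_Ot$ holds iff $t$ is a child of $s$ along an edge with a label $O'\ge O$. In a symmetric tree model the same holds with "child or parent" in place of "child". Every symmetric tree model is a similarity model.

*Proof.* In any model, an ability belongs to $C(O)$ iff the set of agents who have it belongs to $C^*(O)$. Hence $C^*(O)\subseteq C^*(O')$ iff $O\le O'$. Each $C^*(O)$ contains $\mathsf{Ag}$, so pairs of empty weight are unrelated. No $C^*(O)$ contains $\emptyset$, so no pair has weight $A^*$. ∎

### 2.3 Faithful rewritings

**Definition 5 (faithfulness).** A *data set* on a finite set $P$ of variables is a set $F\subseteq\wp(P)$. A model is *over $F$* if $\nu(s)\cap P\in F$ for all its states $s$.

Let $\varphi$ and $\psi$ be formulas in the languages of logics $L$ and $L'$. Then $\psi$ is a *faithful rewriting* of $\varphi$ from $L$ to $L'$ if, for every data set $F$ on $\mathrm{var}(\varphi)$,
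$$\varphi\text{ is satisfiable in a model for $L$ over }F\iff\psi\text{ is satisfiable in a model for $L'$ over }F .$$
We write $\mathrm{cost}_{L,L'}(n)$ for the least $m$ such that every formula of length at most $n$ in the language of $L$ has such a rewriting of length at most $m$.

Equivalently, the two formulas are equisatisfiable under every propositional global assumption about the variables of $\varphi$. We regard a data set on $P$ as a data set on any larger finite set by leaving the additional variables unrestricted.

**Example 6.** For propositional $\alpha$, the formula $\alpha$ is a faithful rewriting of $\alpha\wedge\Box\alpha\wedge\dots\wedge\Box^h\alpha$. So a faithful rewriting need not describe the models of the original formula. In contrast, $p$ is equisatisfiable with $\Diamond p\wedge\Diamond\neg p$ but is not a faithful rewriting of it, as $F=\{\{p\}\}$ shows.

## 3 Upper Bounds

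All but one of our rewritings pass through a common normal form. We first show how each tier expresses this form, and then how to reach it.

### 3.1 Local systems

**Definition 7 (local systems).** A *local system* $(\iota,\gamma,h)$ consists of a propositional formula $\iota$, a formula $\gamma$ of modal depth at most one whose only modality is $\Box$, and a *horizon* $h\in\mathbb N^+\cup\{\infty\}$. A *solution over $F$* is a relational model over $F$ with a root satisfying $\iota$, such that $\gamma$ holds at every state reachable from the root in at most $h$ steps, including the root.

A formula *encodes* the system over a class of models if, for every data set $F$ on the variables of the system, it is satisfiable over $F$ in that class exactly when the system has a solution over $F$.

**Lemma 8 (encoding).** Let $(\iota,\gamma,h)$ be a local system and $m=|\iota|+|\gamma|$.

1. If $h$ is finite, an $\mathcal{EL}$-formula of length $O(hm)$ encodes it over all models.
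2. If $h$ is finite, an $\mathcal{EL}$-formula of length $O(h+m)$ and modal depth at most $h+1$ encodes it over similarity models. The same formula encodes it over reflexive relational models, and over reflexive symmetric ones.
3. If $h=\infty$, an $\mathcal{ELC}$-formula of length $O(m)$ encodes it both over all models and over similarity models.

Each of these formulas uses only one agent.

*Proof.* For the first clause take $\iota\wedge\gamma\wedge\Box(\gamma\wedge\Box(\gamma\wedge\cdots))$, with $h+1$ copies of $\gamma$.

For the others, let $c_0,c_1,c_2$ be exclusive and exhaustive propositional formulas in two new variables. They give each state a colour in $\mathbb Z_3$. Obtain $\gamma_j$ from $\gamma$ by replacing every $\Box\alpha$ with $\Box(c_{j+1}\to\alpha)$, and put $\gamma^\circ=\bigwedge_{j\in\mathbb Z_3}(c_j\to\gamma_j)$. Given $(W,R,\nu)$, let $R^\circ$ consist of the pairs in $R$ along which the colour increases by one. Then $\gamma^\circ$ holds at a state of $(W,R,\nu)$ iff $\gamma$ holds there in $(W,R^\circ,\nu)$. The formulas for clauses 2 and 3 are
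$$\iota\wedge\gamma^\circ\wedge\Box^{h-1}\gamma^\circ\wedge\Box^h\gamma^\circ\qquad\text{and}\qquad\iota\wedge\gamma^\circ\wedge C_{\{a\}}\gamma^\circ .$$

Suppose the first holds at $s$ in a symmetric model. A walk of length $j$ from $s$, with $1\le j\le h$, can be extended to length $h-1$ or $h$ with the same endpoint, by going back and forth along its first edge. In a reflexive model, loops serve the same purpose. Thus $\gamma^\circ$ holds within $h$ steps of $s$, and $(W,R^\circ,\nu)$ is a solution. If the second formula holds at $s$ in any model, then $(W,R^\circ,\nu)$ is a solution with infinite horizon.

Conversely, unravel a solution into a tree and colour the nodes by depth modulo 3. Let $R$ be the reflexive symmetric closure of the child relation. Then $R^\circ$ is the child relation, and a node within $h$ steps of the root along $R$ has depth at most $h$. So the relevant formula holds at the root. All these constructions preserve the property of being over $F$. ∎

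**Lemma 9 (finite horizon).** Suppose $\iota$ and $\gamma$ have $v$ variables in total, and $F$ is a data set on them. Then $(\iota,\gamma,\infty)$ has a solution over $F$ iff $(\iota,\gamma,2^v)$ has one.

*Proof.* One direction is immediate. For the other, note that the truth of $\gamma$ at a state depends only on its valuation $u$ and the set $Y$ of valuations of its successors. Let $Z_0=F$. Let $Z_{i+1}$ consist of the $u\in F$ for which some $Y\subseteq Z_i$ makes $\gamma$ true. The sequence is decreasing, so $Z_h=Z_{h+1}$ for $h=2^v$.

In a solution with horizon $h$, a state reached in $j\le h+1$ steps has its valuation in $Z_{h+1-j}$, by downward induction on $j$. Hence some member of $Z_{h+1}$ satisfies $\iota$. Join each $u\in Z_{h+1}$ to the members of a suitable $Y\subseteq Z_h=Z_{h+1}$. The result is a solution with infinite horizon. ∎

### 3.2 Rewriting rules

For each local operator $O$ take a new variable $e_O$, which will record the label of the edge entering a state. Put
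$$\epsilon_O=\bigvee_{O'\ge O}e_{O'},\qquad \epsilon_G=\bigvee_{b\in G}\epsilon_{K_b}.$$
These formulas have constant length.

**Definition 10 (rewriting into a local system).** Given $\varphi$, let $cl$ contain its subformulas, together with $K_b\chi$ and $K_bC_G\chi$ for each subformula $C_G\chi$ and each $b\in G$. For $\chi\in cl$ let $x_\chi$ be a new variable, except that $x_p$ is $p$. Take also a new variable $f_\theta$ for each $\theta=C_G\chi\in cl$, a new variable $g$, and tuples $\bar r,\bar r'$ of $|cl|+1$ new variables each.

Let $\iota_\varphi=x_\varphi$. Let $\gamma_\varphi$ be the conjunction of the following formulas, where compound formulas range over $cl$ and $\theta=C_G\chi$.

- **(N1)** The statement that exactly one $e_O$ holds, and the formulas
 - $x_{\neg\chi}\leftrightarrow\neg x_\chi$ and $x_{\chi\to\eta}\leftrightarrow(x_\chi\to x_\eta)$;
 - $x_\theta\to(x_{K_b\chi}\wedge x_{K_b\theta})$ for $b\in G$;
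 - $g\to\bar r<\bar r'$.
- **(N2)** $x_{O\chi}\to\Box(\epsilon_O\to x_\chi)$ and $\neg x_{O\chi}\to\Diamond(\epsilon_O\wedge\neg x_\chi)$.
- **(N3)** $\neg x_\chi\to\Box(\epsilon_O\to\neg x_{O\chi})$. These are included only when $\varphi$ is interpreted over similarity models.
- **(N4)** The two formulas
$$\neg x_\theta\to\Diamond\big(\epsilon_G\wedge(\neg x_\chi\vee(\neg x_\theta\wedge f_\theta))\big),$$
$$(\neg x_\theta\wedge f_\theta)\to\Diamond\big(\epsilon_G\wedge(\neg x_\chi\vee(\neg x_\theta\wedge f_\theta\wedge g))\big).$$
- **(N5)** $\mathrm{copy}(\top;\bar r,\bar r')$.

The length of $\gamma_\varphi$ is $O(|\varphi|)$, since a single counter serves all common knowledge formulas.

**Proposition 11 (invariance of rewriting).** Let $F$ be a data set on $\mathrm{var}(\varphi)$. Then $\varphi$ is satisfiable over $F$ in the chosen class of models iff $(\iota_\varphi,\gamma_\varphi,\infty)$ has a solution over $F$. If $\varphi$ contains no common knowledge, the same holds for the horizon $\mathrm{md}(\varphi)+1$.

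*Proof. From left to right.* It suffices to build a solution with infinite horizon. Take a model over $F$ in which $\varphi$ is satisfied. The *type* of a state is the set of members of $cl$ true there. Write $T\to_OT'$ if some states of types $T$ and $T'$ are related by $R_O$.

Suppose $\theta=C_G\chi\notin T$. Let $\mathrm{rk}(T,\theta)$ be the least positive length of a path from $T$ to a type omitting $\chi$, along arrows $\to_{K_b}$ with $b\in G$. It exists and is at most $2^{|cl|}$. Such arrows lead from types containing $\theta$ only to types containing both $\chi$ and $\theta$. Hence the next type $T'$ on a shortest path either omits $\chi$, or omits $\theta$ and has $\mathrm{rk}(T',\theta)=\mathrm{rk}(T,\theta)-1$.

The states of the solution are the valuations $u$ of the system's variables such that:

- $u$ satisfies (N1);
- $T_u=\{\chi\in cl\mid x_\chi\in u\}$ is the type of some state;
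- $\bar r$ has the value $\mathrm{rk}(T_u,\theta)$ whenever $u$ satisfies $\neg x_\theta\wedge f_\theta$.

Let $u'$ be a successor of $u$ when $T_u\to_OT_{u'}$ for the $O$ with $e_O\in u'$, and the value of $\bar r'$ in $u'$ is that of $\bar r$ in $u$. This model is over $F$ and has a state satisfying $x_\varphi$.

Conditions (N1) and (N5) hold by construction. The first part of (N2) holds because $O\le O'$ implies $R_{O'}\subseteq R_O$. Condition (N3) holds for the same reason, using symmetry. For the second part of (N2), take the type of a witness, with label $O$ and with $g$ and all the $f_\theta$ false.

For (N4), take the next type $T'$ on a shortest path, with its label $K_b$. If $\chi\notin T'$, make $g$ and all focus variables false. Otherwise make $f_\theta$ the only true focus variable, give $\bar r$ the value $\mathrm{rk}(T',\theta)$, and make $g$ true iff $f_\theta\in u$. If $g$ is true, then $\bar r'$ has the value $\mathrm{rk}(T_u,\theta)$, so $\bar r<\bar r'$ as required.

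*From right to left.* Unravel a solution with horizon $h$ into a tree, and delete nodes of depth greater than $h$. Label the edge entering $t$ by the unique $O$ with $e_O$ true at $t$. Form the directed or the symmetric tree model, according to the chosen class. It is over $F$. By Lemma 4, (N2) and (N3), for every $O\chi\in cl$,
$$\text{if $x_{O\chi}$ holds at $t$ and $tR_Ot'$, then $x_\chi$ holds at $t'$.}\tag{$*$}$$

We show by induction on subformulas $\chi$ of $\varphi$ that $\chi$ and $x_\chi$ agree at nodes of depth at most $h-\mathrm{md}(\chi)$. The Boolean cases follow from (N1). The case of a local operator follows from $(*)$ and the second part of (N2).

Let $\theta=C_G\chi$, so that $h=\infty$. If $x_\theta$ holds at $t$, then (N1) and $(*)$ propagate $x_\chi$ and $x_\theta$ along every $G$-path from $t$. If $x_\theta$ fails, follow the successors provided by (N4), using its first formula once and its second afterwards. From the second step on, each step either reaches a node where $x_\chi$ fails or decreases $\bar r$, by (N1) and (N5). So such a node is eventually reached. This completes the induction, and $\varphi$ holds at the root. ∎

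**Lemma 12.** Every $\mathcal{ELDM}$-formula $\varphi$ has a faithful rewriting from ELDM to EL of length $O(|\varphi|)$.

*Proof.* Let $\chi\mapsto\chi'$ fix variables, commute with $\neg$ and $\to$, and send $O\chi$ to $\Box(\epsilon_O\to\chi')$.

Given a model, form a relational model on the pairs $(s,O)$. Such a pair agrees with $s$ on $\mathrm{var}(\varphi)$, and among the new variables it makes only $e_O$ true. Let $(t,O')$ be a successor of $(s,O)$ iff $sR_{O'}t$. By induction, $\chi'$ holds at $(s,O)$ iff $\chi$ holds at $s$.

Conversely, suppose $\varphi'$ holds at $s_0$ in $(W,R,\nu)$. Take the directed tree model on the sequences $s_0O_1s_1\cdots O_js_j$ with $s_{i-1}Rs_i$ and $e_{O_i}\in\nu(s_i)$, where $O_j$ labels the last edge. By Lemma 4 and induction, $\chi$ holds at a sequence iff $\chi'$ holds at its last state. Both constructions preserve the property of being over $F$. ∎

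**Theorem 13 (upper bounds).** The upper bounds of Table 1 hold. From tier 1 to tier 0, length $O(|\varphi|\cdot(\mathrm{md}(\varphi)+1))$ suffices.

*Proof.* Within tier 0, use Lemma 12. In every other case begin with Proposition 11. For a target in tier 2, apply Lemma 8(3). If neither logic has common knowledge, apply Lemma 8(1) or 8(2) with horizon $\mathrm{md}(\varphi)+1$. From tier 2 to a lower tier, Lemma 9 gives a horizon $2^{O(|\varphi|)}$, and we again apply Lemma 8(1) or 8(2). Each output belongs to the language of every logic in the target tier. ∎

## 4 Lower Bounds

Satisfiability over $F$ is a monotone Boolean function of the statements "$u\in F$", and a faithful rewriting leaves this function unchanged. We use its monotone circuit depth as an invariant.

### 4.1 Correspondence with monotone circuits

A *monotone circuit* is built from inputs and constants by binary $\wedge$- and $\vee$-gates. We use two published lower bounds.

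**Theorem 14 (monotone depth).**

1. ([9, 10]; see [17, Sections 5.3 and 10.3].) Consider directed graphs consisting of a source, $\ell$ layers of $b$ vertices each, and a sink, with edges only from each layer to the next. Take one input for each possible edge. Monotone circuits deciding whether the sink is reachable from the source have depth $\Omega(\log\ell\cdot\log b)$.
2. ([11].) Let $V$ be a set of $N$ points with distinct designated source and target, and take one input for each triple in $V^3$. A set $T\subseteq V^3$ *generates* the least set that contains the source and contains $z$ whenever it contains $x$ and $y$ with $(x,y,z)\in T$. There is $\varepsilon>0$ such that, for all large $N$, monotone circuits deciding whether the target is generated have depth at least $N^\varepsilon$.

**Lemma 15 (translation into circuits).** Let $\psi$ be an $\mathcal{ELDM}$-formula over any finite set of agents, and let $P$ be a finite set of variables. As a function of $F\subseteq\wp(P)$:

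1. satisfiability of $\psi$ over $F$ has a monotone circuit of depth at most $2|\psi|+|P|$;
2. s-satisfiability of $\psi$ over $F$ has a monotone circuit of depth at most $2|\psi|^2+|P|$.

*Proof.* Let $d=\mathrm{md}(\psi)$. For $0\le i\le d$ we define a set $\Sigma_i$ of subformulas of $\psi$.

- In case 1, it contains those with an occurrence in the scope of exactly $i$ operators.
- In case 2, it contains those of modal depth at most $d-i$.

In both cases $\psi\in\Sigma_0$, and $\Sigma_i$ contains the immediate subformulas of its negations and implications. Moreover, $O\chi\in\Sigma_i$ implies $i<d$ and $\chi\in\Sigma_{i+1}$. In case 2, $O\chi\in\Sigma_{i+1}$ also implies $\chi\in\Sigma_i$. The number $w=\sum_i|\Sigma_i|$ is at most $|\psi|$ in case 1 and at most $|\psi|^2$ in case 2.

An *$i$-type* is a map $\tau:\Sigma_i\to\{0,1\}$ that respects $\neg$ and $\to$. For an $i$-type $\tau$ and an $(i+1)$-type $\tau'$, write $\tau\Rightarrow_O\tau'$ if, for all $O'\le O$:

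- (a) $\tau(O'\chi)\le\tau'(\chi)$ whenever $O'\chi\in\Sigma_i$;
- (b) in case 2, also $\tau'(O'\chi)\le\tau(\chi)$ whenever $O'\chi\in\Sigma_{i+1}$.

Let $\mathrm{adm}_i(\tau)$ be the disjunction of the inputs "$u\in F$" over all $u\subseteq P$ that agree with $\tau$ on $P\cap\Sigma_i$. Define, from $i=d$ downwards,
$$g_i(\tau)=\mathrm{adm}_i(\tau)\wedge\bigwedge_{\substack{O\chi\in\Sigma_i\\ \tau(O\chi)=0}}\ \ \bigvee_{\substack{\tau\Rightarrow_O\tau'\\ \tau'(\chi)=0}}g_{i+1}(\tau').$$
The output is the disjunction of the $g_0(\tau)$ with $\tau(\psi)=1$.

A disjunction over $i$-types takes depth at most $|\Sigma_i|$, and so does the conjunction in $g_i$. A path in the circuit meets at most one disjunction $\mathrm{adm}_i(\tau)$, which takes depth at most $|P|$. The total depth is at most $2w+|P|$.

Suppose $\psi$ is satisfied in a model over $F$ of the appropriate class. By downward induction on $i$, the $i$-type $\tau$ of every state $s$ has $g_i(\tau)=1$. Indeed, if $O\chi$ fails at $s$, choose $t$ with $sR_Ot$ at which $\chi$ fails. Then $sR_{O'}t$ for all $O'\le O$. This gives (a) and, by symmetry, (b). So the output is 1.

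Conversely, suppose the output is 1. Build a tree whose root carries a type with $\tau(\psi)=g_0(\tau)=1$. Give a node of depth $i$ and type $\tau$ one child for each $O\chi\in\Sigma_i$ with $\tau(O\chi)=0$. The edge is labelled $O$, and the child carries a type that makes the corresponding disjunction true. Since $\mathrm{adm}_i(\tau)=1$, the node can be given a valuation that agrees with $\tau$ and is permitted by $F$.

Take the directed tree model in case 1 and the symmetric one in case 2. By induction on $\chi$, a formula $\chi\in\Sigma_i$ holds at a node of depth $i$ and type $\tau$ iff $\tau(\chi)=1$. A modal formula with value 0 is refuted by its own child. A modal formula with value 1 is verified by Lemma 4, using (a) for children and (b) for the parent. Hence $\psi$ holds at the root. ∎

The same proof shows that our lower bounds apply to the rule $\rho^m$ by which [1, Section 4.3] reduces ELDM$^s$ to ELDM. That rule conjoins to $\varphi$ the formulas $M_{\mathsf{Ag}}^i(\neg O\neg O\chi\to\chi)$. Here $0\le i\le|\varphi|$, the formula $\chi$ is a subformula of $\varphi$, and $O$ ranges over the local operators whose agent or group appears in $\varphi$. Its worst-case length is cubic.

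**Proposition 16.** The formula $\rho^m(\varphi)$ is a faithful rewriting of $\varphi$ from ELDM$^s$ to ELDM.

*Proof.* The added conjuncts hold in all similarity models, which gives one direction. Suppose $\rho^m(\varphi)$ holds at $s_0$ in a model over $F$, and consider the circuit of Lemma 15(2) for $\varphi$. Repeat the downward induction above, at level $i$ only for states reached from $s_0$ by $i$ steps along local operators. As $M_{\mathsf{Ag}}\le O$ for every $O$, these states satisfy $\neg O'\neg O'\chi\to\chi$ for all subformulas $O'\chi$. This supplies (b), which was the only use of symmetry. So the output is 1, and $\varphi$ is s-satisfiable over $F$. ∎

### 4.2 Removing symmetry

**Definition 17 (path system).** Let $1\le h\le k$. Take $k$-tuples of variables $\bar x,\bar y,\bar z$ and further variables $q,l_0,\dots,l_h$. The *path system* has horizon $h$, with
$$\iota=l_0\wedge(\bar x=0^k)\wedge(\bar z=1^k),$$
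$$\gamma=\bigwedge_{i<h}(l_i\to\Box l_{i+1})\wedge\big(\neg l_h\to(\Diamond q\wedge\Diamond\neg q)\big)\wedge\mathrm{copy}(q;\bar x\bar y,\bar x\bar z)\wedge\mathrm{copy}(\neg q;\bar y\bar z,\bar x\bar z).$$
For a directed graph $\Gamma$ on $\{0,1\}^k$, let $F_\Gamma$ consist of the valuations in which $l_h$ is false, or $\bar x=\bar z$, or $(\bar x,\bar z)$ is an edge of $\Gamma$.

A state claims that $\bar z$ is reachable from $\bar x$. It names a midpoint $\bar y$ and passes the two halves of the claim to its successors. The system has length $O(k)$.

**Lemma 18.** The path system has a solution over $F_\Gamma$ iff $\Gamma$ has a path of length at most $2^h$ from $0^k$ to $1^k$. In that case some solution is a tree in which $\gamma$ holds everywhere.

*Proof.* In a solution, a state reached in $i\le h$ steps satisfies $l_i$. We show by downward induction that $\Gamma$ has a path of length at most $2^{h-i}$ from its value of $\bar x$ to its value of $\bar z$. If $l_h$ holds there, this follows from the definition of $F_\Gamma$. Otherwise $i<h$, and the state has successors with endpoints $(\bar x,\bar y)$ and $(\bar y,\bar z)$. We concatenate their paths.

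Conversely, pad a path by repetitions to a sequence $v_0,\dots,v_{2^h}$. Take the binary tree obtained by halving the interval $[0,2^h]$ a total of $h$ times. A node of depth $i$ makes $l_i$ true and the other $l_j$ false. It stores the vertices at the ends of its interval in $\bar x$ and $\bar z$. Unless it is a leaf, it stores the middle vertex in $\bar y$. Let $q$ hold exactly at left children. This tree is over $F_\Gamma$, and $\gamma$ holds at every node. ∎

**Theorem 19 (lower bound for symmetry).** There are positive constants $c,\delta,h_0$ with the following property. For all $k\ge h\ge h_0$, there is a one-agent $\mathcal{EL}$-formula of length at most $ck$ and modal depth at most $h+1$, all of whose faithful rewritings from EL$^s$ to ELDM have length at least $\delta hk$. This holds even if the rewriting uses additional agents.

*Proof.* Let $\varphi$ encode the path system as in Lemma 8(2). It has length $O(k)$, and it has $3k+h+4\le 8k$ variables. Let $\psi$ be a faithful rewriting of $\varphi$. By Lemma 15(1), s-satisfiability of $\varphi$ over $F$ has a monotone circuit of depth at most $2|\psi|+8k$.

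When $F=F_\Gamma$, each input of this circuit is either the constant 1 or an edge variable of $\Gamma$. By Lemma 18, we obtain a monotone circuit of no greater depth that decides whether $\Gamma$ has a path of length at most $2^h$ from $0^k$ to $1^k$.

The layered graphs of Theorem 14(1), with $\ell=2^{\lfloor h/2\rfloor}-1$ and $b=2^{\lfloor k/2\rfloor}$, fit into $\{0,1\}^k$. Their paths have length at most $2^h$. Setting all other edges to 0 gives $2|\psi|+8k=\Omega(hk)$. The theorem follows for a sufficiently large $h_0$. ∎

So the product of length and modal depth in Theorem 13 is optimal as well.

### 4.3 Removing common knowledge

**Theorem 20 (lower bound for common knowledge).** There are one-agent $\mathcal{ELC}$-formulas $\varphi_k$ of length $O(k)$ whose faithful rewritings from ELC or ELC$^s$ to ELDM or ELDM$^s$ all have length $2^{\Omega(k)}$. This holds even if the rewriting uses additional agents.

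*Proof.* Take $k$-tuples $\bar x,\bar y,\bar z,\bar r,\bar r'$ and a variable $q$. Consider the system with infinite horizon, $\iota=(\bar z=1^k)$, and
$$\gamma=(\bar z=0^k)\vee\big(\bar r'<\bar r\wedge\Diamond q\wedge\Diamond\neg q\wedge\mathrm{copy}(q;\bar x\bar r',\bar z\bar r)\wedge\mathrm{copy}(\neg q;\bar y\bar r',\bar z\bar r)\big).$$
Let $V=\{0,1\}^k$, with source $0^k$ and target $1^k$. For $T\subseteq V^3$, let $F_T$ consist of the valuations with $\bar z=0^k$ or $(\bar x,\bar y,\bar z)\in T$. We claim that the system has a solution over $F_T$ iff $T$ generates the target.

In a solution, induction on the value of $\bar r$ shows that $\bar z$ is generated at every reachable state. Conversely, let $V_i$ be the set of points generated in at most $i$ rounds, so that $V_0=\{0^k\}$. All generated points lie in $V_{2^k-1}$. Build a tree from a root with $\bar z=1^k$ and $\bar r=2^k-1$, maintaining the condition $\bar z\in V_{\bar r}$. A node with $\bar z=0^k$ is a leaf. At any other node, put $\bar r'=\bar r-1$ and choose $\bar x,\bar y\in V_{\bar r'}$ with $(\bar x,\bar y,\bar z)\in T$. Add the two children prescribed by $\gamma$. This proves the claim.

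Let $\varphi_k$ encode the system as in Lemma 8(3), and let $\psi$ be a faithful rewriting without common knowledge. Each statement "$u\in F_T$" is a constant or a single input of the generation problem. Lemma 15 and Theorem 14(2) therefore give $2|\psi|^2+O(k)\ge2^{\varepsilon k}$ for all large $k$. ∎

### 4.4 The classification

**Theorem 21 (cost of faithful rewriting).** Fix a finite nonempty set of agents, and let $L$ and $L'$ be any two of the sixteen logics. Then
$$\mathrm{cost}_{L,L'}(n)=\begin{cases}\Theta(n)&\text{if the tier of $L$ is at most that of $L'$},\\ \Theta(n^2)&\text{if $L$ is in tier 1 and $L'$ in tier 0},\\ 2^{\Theta(n)}&\text{if $L$ is in tier 2 and $L'$ is not.}\end{cases}$$

*Proof.* Theorem 13 gives the upper bounds. Theorem 19 with $h=k$ and Theorem 20 give the last two lower bounds, taking $k$ proportional to $n$.

For the linear lower bound, let $\varphi$ be the conjunction of a set $P$ of variables. It is satisfiable over $\{P\}$ but not over $\{P\setminus\{p\}\}$ for $p\in P$. A formula without $p$ cannot distinguish these two data sets. So a faithful rewriting contains every member of $P$. ∎

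The lower bounds of Theorems 19 and 20 also survive auxiliary states and arbitrary recodings of the data. Let $P=\mathrm{var}(\varphi)$ and $Q=P\cup\mathrm{var}(\psi)$. Let each valuation $v\subseteq Q$ stand for an arbitrary, possibly empty, set $\Delta(v)\subseteq\wp(P)$. Require only that $\varphi$ be satisfiable over $F$ iff $\psi$ is satisfiable over $\{v\mid\Delta(v)\subseteq F\}$.

Apply Lemma 15 with $Q$ in place of $P$. Each input is now a conjunction of at most $2^{|P|}$ of the original inputs. The depth bounds grow by at most $|\psi|+|P|$, which changes only the constants in the two theorems.

## 5 Computational Complexity

We now drop faithfulness. As before, $n$ counts symbols. Formulas given as inputs are written with names of $O(\log n)$ bits for variables and agents, and space means work space.

**Lemma 22.** Satisfiability is decidable in deterministic space $O(n)$ for the logics of tier 0, and in space $O(n^2)$ for those of tier 1. The bounds are independent of the set of agents. If longer names are allowed, they increase by $O(\log B)$, where $B$ is the bit length of the input.

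*Proof.* Give all inputs of the circuit of Lemma 15 the value 1, and evaluate it depth first. For each $i$, the stack holds one $i$-type and one index into $\Sigma_i$. This takes $O(w)$ bits in total. The sets $\Sigma_i$ and conditions (a) and (b) are recomputed with a constant number of pointers into the input. To test $O'\le O$, we check $C^*(O')\subseteq C^*(O)$ by running through the subsets of the agents named in the two operators. This takes $O(n)$ reusable bits. ∎

**Theorem 23.** Every language in $\mathrm{NSPACE}(n)$ reduces in logarithmic space to s-satisfiability of one-agent $\mathcal{EL}$-formulas, by a reduction that sends words of length $n$ to formulas of length $O(n)$. The same holds for satisfiability in KT, in KTB and in two-agent S5.

*Proof.* Take a one-tape nondeterministic machine that accepts the language in linear space and has a unique accepting configuration for each input length. Code configurations cell by cell, with $k=O(n)$ bits.

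There is a propositional formula $\mathrm{step}(\bar x,\bar z)$ of length $O(n)$ which, when $\bar x$ codes a configuration, says that $\bar z$ codes a successor. It is a disjunction over the instructions. Each disjunct is a conjunction, over the cells, of conditions on three adjacent cells of $\bar x$ and one cell of $\bar z$.

Take the path system with $h=k$. In $\iota$, replace $0^k$ and $1^k$ by the initial and accepting configurations. Add to $\gamma$ the conjunct
$$l_h\to(\bar x=\bar z\vee\mathrm{step}(\bar x,\bar z)).$$
This conjunct takes over the role of $F_\Gamma$ in the proof of Lemma 18. So the system has a solution iff the machine accepts. Lemma 8(2) gives a formula of length $O(n)$, which can be written in logarithmic space. It works for similarity models, KT and KTB.

For S5 with agents $a$ and $b$, read $\Box\alpha$ in $\gamma^\circ$ as $K_a\alpha\wedge K_b\alpha$, and use $\iota\wedge(K_aK_b)^h\gamma^\circ$. The length is still $O(n)$. A model of this formula yields a solution as in Lemma 8, with $R$ the union of the two relations.

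Conversely, colour the tree of Lemma 18 by depth modulo 3. Let each node of even depth form an $a$-class with its children, and each node of odd depth form a $b$-class with its children. The root is alone in its $b$-class. Then $R^\circ$ is the child relation, so $\gamma^\circ$ holds everywhere. ∎

**Corollary 24.** Let $S(n)\ge n$ be nondecreasing. Suppose that one of the following holds for one-agent $\mathcal{EL}$-formulas $\varphi$ of length $n$.

1. Their s-satisfiability is decidable in space $O(S(n))$.
2. In space $O(S(n))$ one can compute an $\mathcal{ELDM}$-formula of length $O(S(n))$, over any agents, that is satisfiable iff $\varphi$ is s-satisfiable.

Then every language in $\mathrm{NSPACE}(n)$ belongs to $\mathrm{DSPACE}(S(cn))$ for some constant $c$.

*Proof.* The second hypothesis implies the first. Run the algorithm of Lemma 22 on the output formula, recomputing its bits on demand. The output has at most $2^{O(S(n))}$ bits, so this takes space $O(S(n))$. The first hypothesis gives the conclusion by Theorem 23. ∎

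For $S(n)=o(n^2)$, the conclusion would improve Savitch's bound $\mathrm{NSPACE}(n)\subseteq\mathrm{DSPACE}(n^2)$ [14].

Theorem 23 also bears on the space bound $O(n\log n)$ for KT that [4] quotes from Hudelmaier [18]. If $n$ is read there as the length of an arbitrary formula, rather than of a normal form, that bound would give $\mathrm{NSPACE}(n)\subseteq\mathrm{DSPACE}(n\log n)$. We have not re-examined that algorithm and draw no further conclusion about it.

## 6 Conclusion

For a fixed set of agents, the sixteen logics form exactly three classes under faithful rewriting of linear length. Distributed and mutual knowledge can be removed at linear cost, and so can symmetry when common knowledge is available. Without common knowledge, removing symmetry has quadratic cost. The reason is that a symmetric model lets a formula state a constraint a constant number of times and impose it at every distance up to its modal depth.

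Our unconditional lower bounds concern faithful rewritings and their recodings. For other rewritings we have shown only that subquadratic length and work space would improve Savitch's theorem. We do not know whether the converse holds. We also leave open the exact cost for a bounded number of propositional variables, since our hard formulas use linearly many.
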